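\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Od}{\mathcal{O}_d}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\yb}{\overline{y}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

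\begin{document}
\title{Robust Stackelberg local controllability to trajectories for the
Navier--Stokes equations with arbitrary control and observation regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust Stackelberg problem of Montoya and de Teresa for the
Navier--Stokes equations with no-slip conditions in a smooth bounded domain of
dimension two or three. We prove local exact controllability to strong
trajectories with no condition on the relative position of the leader's
region, the follower's region and the observation region. The follower's
target has to approach the trajectory at an exponential rate at the final
time, and the disturbance has to be sufficiently penalized. If the target is
close to the trajectory in the corresponding weighted norm, the follower's
penalty can be any positive number. Targets of any size are allowed when both
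penalties are large. The saddle point is global and unique, in dimension three
among all Leray--Hopf solutions. The proof uses the convection term to create
a coupling in the leader's region.
\end{abstract}

\noindent MSC 35Q30, 35Q93, 49J20, 91A65, 93B05, 93C10

\section{\normalsize Introduction}

A control is robust if it performs well against a perturbation that its
designer does not know. A usual way to make this precise is to treat the
perturbation as an opponent, and to look for a saddle point of a cost that the
control minimizes and the perturbation maximizes. Bewley, Temam and Ziane
\cite{BTZ} developed this approach for incompressible fluids. A different kind
of game, brought into the control of partial differential equations by Lions
\cite{Lions}, is the Stackelberg hierarchy: a leader acts first, knowing how a
follower will react. Hern\'andez-Santamar\'ia and de Teresa \cite{HT} combined
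the two. The follower plays against the perturbation, and the leader must
bring the outcome of their game exactly to a prescribed state. In this paper
we show that, for the Navier--Stokes equations, the leader can do so locally
from any open set, even one that the follower does not observe.

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded connected open set with
$C^\infty$ boundary, let $T>0$, and put $Q=\Omega\times(0,T)$ and
$\Sigma=\partial\Omega\times(0,T)$. Let $\omega$, $\cO$ and $\Od$ be nonempty
open subsets of $\Omega$. The state equation is
\begin{equation}\label{NS}
\left\{
\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=h1_\omega+v\chi_{\cO}+\psi&\text{in }Q,\\
\dv y=0&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\Omega .
\end{array}\right.
\end{equation}
Here $h\in L^2(\omega\times(0,T))^N$ is the leader,
$v\in L^2(\cO\times(0,T))^N$ is the follower and $\psi\in L^2(Q)^N$ is the
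disturbance. The function $\chi_\cO\in L^\infty(\Omega)$ is nonnegative and
vanishes outside $\cO$. We identify two followers that agree where
$\chi_\cO>0$. The follower observes the state in $\Od$.

Exact controllability under a hierarchy of controls was first obtained for
parabolic equations by Araruna, Fern\'andez-Cara and Santos \cite{AFS}; see
also \cite{AFGS}. After \cite{HT}, robust versions were studied for boundary
controls \cite{HP}, for the Kuramoto--Sivashinsky equation \cite{MB} and for
stochastic equations \cite{EOR}. For fluids without a disturbance we mention
the approximate controllability result of \cite{GMR} for the Stokes system and
the local null controllability result of \cite{TTW} for the Boussinesq system.

The closest work is that of Montoya and de Teresa \cite{MT}. Their Theorem~1.1
gives robust Stackelberg local null controllability of \eqref{NS} when the
follower and the disturbance are both heavily penalized and
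\begin{equation}\label{geom}
\omega\cap\Od\neq\emptyset,\qquad \omega\cap\cO=\emptyset .
\end{equation}
They leave controllability to trajectories as an open problem. The first
condition in \eqref{geom} is the standard hypothesis of the subject, see
\cite{AFS,AFGS,HT}. The leader has to control two coupled equations, and in
the linearized system the first acts on the second only in $\Od$. We know of
no earlier exact Stackelberg controllability result for a fluid that dispenses
with this condition.

As usual, $H$ is the space of divergence-free fields in $L^2(\Omega)^N$ with
zero normal trace and $V=H\cap H^1_0(\Omega)^N$. We write $P$ for the
orthogonal projection onto $H$, $A=-P\Delta$ for the Stokes operator, with
$D(A)=V\cap H^2(\Omega)^N$, and $\lambda_1$ for its first eigenvalue. A
solution is \emph{strong} if it belongs to
\[
X=L^2(0,T;D(A))\cap H^1(0,T;H).
\]

\subsection{\normalsize The main problem}

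Let $\mu,\ell,\gamma>0$ and $y_d\in L^2(\Od\times(0,T))^N$. As in \cite{MT},
the follower minimizes and the disturbance maximizes
\begin{equation}\label{cost}
J_r(\psi,v;h)=\frac\mu2\iint_{\Od\times(0,T)}|y-y_d|^2
+\frac{\ell^2}2\iint_{\cO\times(0,T)}\chi_\cO|v|^2
-\frac{\gamma^2}2\iint_Q|\psi|^2 .
\end{equation}
By a \emph{state} we mean a Leray--Hopf solution of \eqref{NS}. States always
exist. They are not assumed to be unique when $N=3$, so $J_r$ may depend on
the choice of the state.

A \emph{reference trajectory} is a strong solution $\yb$ of \eqref{NS}, with
any initial value, with $v=0$, $\psi=0$, and with a leader $\overline h$ that
vanishes for $t$ near $T$. Every strong solution of the unforced equations is
a reference trajectory, and in particular so is $\yb=0$. There are two
problems to solve.

\begin{itemize}
\item[i)] \emph{First problem.} For a given $h$, find a saddle point in the
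following sense.
\begin{definition}\label{def}
A pair $(\overline\psi,\overline v)$, together with one of its states, is a
saddle point if
\[
J_r(\psi,\overline v;h)\le J_r(\overline\psi,\overline v;h)\le
J_r(\overline\psi,v;h)
\]
for all $\psi\in L^2(Q)^N$, all $v\in L^2(\cO\times(0,T))^N$ and all choices
of the states in the two outer terms.
\end{definition}
\item[ii)] \emph{Second problem.} Find $h\in L^2(\omega\times(0,T))^N$ for
which there is exactly one saddle point, and for which the state of this
saddle point is unique, is strong and satisfies $y(\cdot,T)=\yb(\cdot,T)$.
\end{itemize}
If such a leader exists, we say that the robust Stackelberg problem is
\emph{solvable}.

\begin{theorem}\label{main}
Let $T>0$ and $\mu>0$, let $\omega,\cO,\Od$ be arbitrary nonempty open subsets
of $\Omega$, and let $\yb$ be a reference trajectory. Fix $m>1$ and put
\[
\rho(t)=\exp\big((T-t)^{-m}\big),\qquad
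[y_d]=\|\rho\,(y_d-\yb)\|_{L^2(\Od\times(0,T))^N}.
\]
\begin{itemize}
\item[\rm(a)] There is $\gamma_0=\gamma_0(\Omega,T,\mu,\yb)$, equal to
$\sqrt\mu/\lambda_1$ if $\yb=0$, with the following property. For every
$\gamma_1>\gamma_0$ and every $\ell_1>0$ there is $\delta>0$ such that the
robust Stackelberg problem is solvable whenever
\[
\gamma\ge\gamma_1,\qquad \ell\ge\ell_1,\qquad y_0\in V,\qquad
\|y_0-\yb(0)\|_V+[y_d]\le\delta .
\]
\item[\rm(b)] For every $M>0$ there is $\delta>0$ such that the robust
Stackelberg problem is solvable whenever
\[
[y_d]\le M,\qquad y_0\in V,\qquad
\|y_0-\yb(0)\|_V+\gamma^{-1}+\ell^{-1}\le\delta .
\]
\end{itemize}
\end{theorem}

Theorem~\ref{main} removes both conditions in \eqref{geom} and answers the
question on trajectories raised in \cite{MT}. Part (a) also removes the
requirement that $\ell$ be large, and for null controllability it gives an
explicit bound for $\gamma$ that depends neither on $T$ nor on the three
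regions. One point of the comparison needs care. The printed statement of
\cite[Theorem~1.1]{MT} asks only that the weighted norm of $y_d$ be finite.
Its proof is a local inversion at the origin, which needs this norm to be
small, and we read the statement in that way. We do not claim a result for
arbitrarily large targets with fixed penalties: in part (b) the penalties
depend on $M$.

Since reference trajectories may be controlled, part (b) also applies to large
initial data.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, let $y_0\in V$ and $[y_d]<\infty$.
Assume that some reference trajectory $\widetilde y$ starts at $y_0$ and
coincides with $\yb$ for $t$ near $T$. Then the robust Stackelberg problem is
solvable for all $\gamma$ and $\ell$ that are large enough, depending on
$\widetilde y$ and $y_d$.
\end{corollary}

Indeed, $\rho(y_d-\widetilde y)$ is square integrable on $\Od\times(0,T)$, and
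we can apply (b) to $\widetilde y$. According to Theorem~1 of the recent
preprint of Huang, Liu and Zhuo \cite{HLZ}, for every $y_0\in V$, every
unforced strong solution $\yb$ and every ball $B\Subset\Omega$, there are a
force in $C_c^\infty(B\times(0,T))^N$ and a corresponding strong solution that
starts at $y_0$ and equals $\yb$ near $T$. Granting that result, the
assumption of Corollary~\ref{cor} holds for all $y_0\in V$ and all unforced
strong $\yb$. Nothing else in this paper depends on \cite{HLZ}.

The proof of Theorem~\ref{main} has three steps. We first reduce the game to a
forward--backward system for $y$ and an adjoint state $z$. Next we control the
linearized system on short time intervals, with the help of a fictitious
second control $k$ in the equation for $z$. Finally we produce $k$ with the
leader alone. The equation for $z$ contains the term
$(\nabla z+(\nabla z)^t)y$, which is present in $\omega$ wherever $\Od$ lies.
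A rapidly oscillating force $b$ in $\omega$ reaches $\Od$ through the
pressure, and returns to $\omega$ as an oscillation of $z$ with profile
$P(1_{\Od}Pb)$. A positivity argument shows that these profiles are
nondegenerate. In resonance with an oscillation of $y$ they sustain vortices
of $z$ in $\omega$, and a second resonance with these vortices produces $k$.
The error is a power greater than one of the size of $k$, so it can be removed
by iteration.

Several ideas in this scheme are known. The use of a nonlinearity to supply a
missing coupling comes from Coron's return method and power series expansions
\cite{Coron}; see in particular \cite{CGR}, and \cite{CL} for the algebraic
elimination of a fictitious control. Generating new forces by fast
oscillations is the basis of the method of Agrachev and Sarychev \cite{AS}.
The harmonic tail of $Pb$ is used in \cite{HLZ} to act at a distance on a
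single Navier--Stokes system. Iteration on shrinking time intervals goes back
to Lebeau and Robbiano \cite{LR}; see \cite{LTT,Marbach} for nonlinear
problems. Our Carleman estimate passes through the vorticity, as in
\cite{IPY}.

Section~\ref{s2} solves the first problem near $\yb$. Section~\ref{s3}
contains the Carleman estimate, the linear control result and the construction
of $k$. Theorem~\ref{main} is proved in Section~\ref{s4}. Section~\ref{s5}
lists some open problems, and two technical lemmas are proved in the Appendix.

\section{\normalsize The robust control problem}\label{s2}

We use the classical theory of the Stokes and Navier--Stokes equations as
presented in \cite{Temam,Galdi}. We write $\|\cdot\|$ for the norm of $L^2(Q)$
and $\|\cdot\|_I$ for that of $L^2(\Omega\times I)$. We put
\[
\|u\|_X^2=\|u_t\|^2+\|Au\|^2,\qquad
\|f\|_*=\sup_{\|\varphi\|_X\le1}\Big|\iint_Qf\cdot\varphi\Big| .
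\]
Thus $\|Pf\|_*=\|f\|_*\le C\|f\|$. The space $X$ embeds in $C([0,T];V)$, in
$L^2(0,T;L^\infty(\Omega)^N)$ and in $H^1(Q)^N$. The same symbols denote the
norms of pairs of fields, and $P$ and $A$ act on each entry of a pair.
Functions defined on subsets of $Q$ are extended by zero. Finally,
$(\nabla z)_{ij}=\partial_jz_i$, the divergence of a matrix is taken row by
row, and
\[
Dz=\nabla z+(\nabla z)^t,\qquad K=\gamma^{-2}-\ell^{-2}\chi_\cO,\qquad
\sJ(w,z)=(w,-z).
\]

For pairs $Y=(w,z)$ and $Y'=(w',z')$ define
\begin{align*}
\cL Y&=\sJ Y_t+AY+P\big((\yb\cdot\nabla)w+(w\cdot\nabla)\yb-Kz,\
-Dz\,\yb-\mu1_{\Od}w\big),\\
\cB(Y,Y')&=P\big((w\cdot\nabla)w',\ -Dz'\,w\big),\qquad
\cN(Y)=\cL Y+\cB(Y,Y).
\end{align*}
Write $y=\yb+w$, $h=\overline h+g$, $w_0=y_0-\yb(0)$ and
$w_d=(y_d-\yb)1_{\Od}$. The optimality system of the game (compare
\cite{BTZ,MT}) is
\begin{equation}\label{opt}
\cN(Y)=P(g,-\mu w_d),\qquad w(0)=w_0,\qquad z(T)=0 .
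\end{equation}

\subsection{\normalsize Linear problem}

There is $\Gamma=\Gamma(\Omega,T,\yb)$, with $\Gamma=1$ if $\yb=0$, such that
for every $e\in L^\infty(0,T;H)\cap L^2(0,T;V)$ and every constant $G$,
\begin{equation}\label{gronwall}
\frac12\|e(t)\|_H^2+\int_0^t\!\!\int_\Omega
\big(|\nabla e|^2+(e\cdot\nabla)\yb\cdot e\big)\le G\ \text{ for a.e. }t
\quad\Longrightarrow\quad \|\nabla e\|^2\le\Gamma G .
\end{equation}
This is clear if $\yb=0$. In general it follows from Gronwall's lemma and the
bound
$|\int_\Omega(e\cdot\nabla)\yb\cdot e|\le
\frac12\int_\Omega|\nabla e|^2+C\|\yb\|_V^4\|e\|_H^2$. We set
\[
\gamma_0=\Gamma\sqrt\mu/\lambda_1 .
\]
From now on $\gamma_1>\gamma_0$ and $\ell_1>0$ are fixed, and
$\gamma\ge\gamma_1$, $\ell\ge\ell_1$. Constants may depend on $\Omega$, $T$,
the three regions, $\chi_\cO$, $\mu$, $\yb$, $m$, $\gamma_1$ and $\ell_1$.
They do not depend on $\gamma$, $\ell$, $y_0$, $y_d$, or on the time intervals
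$I$ used below. Note that $\|K\|_\infty\le C$ and $K\le\gamma_1^{-2}$.

\begin{lemma}\label{lin}
For $F\in L^2(0,T;H\times H)$ and $w_0\in V$ there is a unique
$Y=(w,z)\in X\times X$ with $\cL Y=F$, $w(0)=w_0$ and $z(T)=0$. It satisfies
$\|Y\|_X\le C(\|F\|+\|w_0\|_V)$. If $w_0=0$, then also $\|Y\|\le C\|F\|_*$.
\end{lemma}

\begin{proof}
Let $\cS f$ be the solution of
$e_t+Ae+P((\yb\cdot\nabla)e+(e\cdot\nabla)\yb)=f$, $e(0)=0$. The adjoint
$\cS^*$ maps $f$ to the solution of $-e_t+Ae-P(De\,\yb)=f$, $e(T)=0$. Since
$\yb\in L^\infty(0,T;V)$, both operators are bounded from $L^2(0,T;H)$ to $X$.
By duality,
\begin{equation}\label{dual}
\|\cS f\|+\|\cS^*f\|\le C\|f\|_* .
\end{equation}
From \eqref{gronwall} with $G=\|f\|\|\cS f\|$ we get
$\|\cS f\|\le\Gamma\lambda_1^{-1}\|f\|$. Hence $\cC=\sqrt\mu\,1_{\Od}\cS P$
has norm at most $\gamma_0$ on $L^2(Q)^N$.

Let $a$ be the sum of $\cS F_1$ and of the free linearized evolution of $w_0$,
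and let $b=\cS^*F_2$. With $\xi=\sqrt\mu\,1_{\Od}w$, the system is equivalent
to
\[
w=\cS P(Kz)+a,\qquad z=\cC^*\xi+b,\qquad
(1-\cC K\cC^*)\xi=\cC Kb+\sqrt\mu\,1_{\Od}a .
\]
The operator $1-\cC K\cC^*$ is self-adjoint and bounded below by
$1-\gamma_0^2/\gamma_1^2>0$. So there is a unique solution, and
$\|Y\|\le C(\|a\|+\|b\|)$. The two estimates now follow from the mapping
properties of $\cS$ and $\cS^*$ and from \eqref{dual}.
\end{proof}

\subsection{\normalsize Nonlinear problem}

For $z,w,\varphi\in V$, integration by parts gives
\begin{equation}\label{ibp}
\int_\Omega Dz\,w\cdot\varphi
=-\int_\Omega z\cdot\big((w\cdot\nabla)\varphi+(\varphi\cdot\nabla)w\big).
\end{equation}
Together with the skew-symmetry of $w\cdot\nabla$ and the embeddings of $X$,
this yields
\begin{equation}\label{bil}
\|\cB(Y,Y')\|\le C\|Y\|_X\|Y'\|_X,\qquad
\|\cB(Y,Y')\|_*+\|\cB(Y',Y)\|_*\le C\|Y\|\,\|Y'\|_X .
\end{equation}
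The second bound needs only $Y\in L^2(0,T;V\times V)$. It remains true with
$\|Y'\|_{L^\infty(W^{1,\infty})}$ in place of $\|Y'\|_X$. Moreover
$\|Y\|_{L^3}\|\nabla Y\|_{L^2}\le C\|Y\|_{L^2}^{5/4}\|AY\|_{L^2}^{3/4}$ at
each time, and $X\subset L^\infty(0,T;L^6(\Omega)^N)$. Hence, for every
interval $I$,
\begin{equation}\label{bil2}
\|1_I\cB(Y,Y)\|_*\le C\|Y\|_I^{5/4}\|Y\|_X^{3/4}.
\end{equation}

\begin{lemma}\label{nonlin}
For every sufficiently small $\varepsilon_1>0$ there is $\varepsilon_0>0$ such
that the following holds.
\begin{itemize}
\item[\rm(i)] If $\|F\|+\|w_0\|_V\le\varepsilon_0$, the problem $\cN(Y)=F$,
$w(0)=w_0$, $z(T)=0$ has a unique solution with $\|Y\|_X\le\varepsilon_1/2$.
We call it the small solution.
\item[\rm(ii)] If $\|Y\|_X,\|Y'\|_X\le\varepsilon_1$ and $z(T)=z'(T)=0$, then
\begin{equation}\label{lip}
\|Y-Y'\|_X\le C\big(\|\cN(Y)-\cN(Y')\|+\|w(0)-w'(0)\|_V\big).
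\end{equation}
If also $w(0)=w'(0)$, then
\begin{equation}\label{stab}
\|Y-Y'\|\le C\|\cN(Y)-\cN(Y')\|_* .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{lin}, \eqref{bil} and the contraction
principle. For (ii), apply Lemma~\ref{lin} to
\[
\cL(Y-Y')=\cN(Y)-\cN(Y')-\cB(Y-Y',Y)-\cB(Y',Y-Y')
\]
and absorb the last two terms by means of \eqref{bil}.
\end{proof}

\begin{lemma}\label{saddle}
Let $\varepsilon_1$ be small enough. Let $g\in L^2(\omega\times(0,T))^N$, and
let $Y=(w,z)$ solve \eqref{opt} with $\|Y\|_X\le\varepsilon_1$. Then
$\overline\psi=\gamma^{-2}z$, $\overline v=-\ell^{-2}z|_{\cO\times(0,T)}$ is
the only saddle point for $h=\overline h+g$, and $\widehat y=\yb+w$ is its
only state.
\end{lemma}

\begin{proof}
By the first equation of \eqref{opt}, $\widehat y$ is a strong state for
$(\overline\psi,\overline v)$. Call its cost $\overline J$. Let $y$ be any
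state for $(\overline\psi+\psi',\overline v+v')$, and put $e=y-\widehat y$ and
$f=\psi'+\chi_\cO v'$. The weak--strong energy inequality reads
\[
\frac12\|e(t)\|_H^2+\int_0^t\!\!\int_\Omega
\big(|\nabla e|^2+(e\cdot\nabla)\widehat y\cdot e\big)
\le\int_0^t\!\!\int_\Omega f\cdot e .
\]
Since $V\subset L^4(\Omega)^N$, we have
$\iint_Q|e|^2(|\nabla w|+|\nabla z|)\le C\varepsilon_1\|\nabla e\|^2$. We
apply \eqref{gronwall} with $G=\|f\|\|e\|+C\varepsilon_1\|\nabla e\|^2$ and
obtain
\begin{equation}\label{ebound}
\|\nabla e\|\le(1+C\varepsilon_1)\Gamma\lambda_1^{-1/2}\|f\|,\qquad
\mu\|e\|^2\le(\gamma_0^2+C\varepsilon_1)\|f\|^2 .
\end{equation}
No smallness of $f$ is needed here. In particular $e=0$ if $f=0$.

The equation for $e$ holds in $L^{4/3}(0,T;V')$, so it can be tested with
$z\in X$. By \eqref{ibp} and the second equation of \eqref{opt},
\[
\mu\iint_{\Od\times(0,T)}(\widehat y-y_d)\cdot e
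=\iint_Qf\cdot z+\iint_Q(e\cdot\nabla)z\cdot e .
\]
When we expand \eqref{cost}, the term $\iint f\cdot z$ cancels the other
first-order terms. Hence the cost $J$ of $y$ satisfies
\[
J-\overline J=\frac\mu2\|1_{\Od}e\|^2+\iint_Q(e\cdot\nabla)z\cdot e
+\frac{\ell^2}2\|\chi_\cO^{1/2}v'\|^2-\frac{\gamma^2}2\|\psi'\|^2 .
\]
By \eqref{ebound},
\begin{align*}
2(J-\overline J)&\le-(\gamma_1^2-\gamma_0^2-C\varepsilon_1)\|\psi'\|^2
&&\text{if }v'=0,\\
2(J-\overline J)&\ge(\ell_1^2-C\varepsilon_1)\|\chi_\cO^{1/2}v'\|^2
&&\text{if }\psi'=0 .
\end{align*}
For small $\varepsilon_1$ this gives the inequalities of
Definition~\ref{def}, and they are strict unless $\psi=\overline\psi$,
respectively $v=\overline v$. If $(\psi^\circ,v^\circ)$ is a saddle point with
cost $J^\circ$, then
\[
J^\circ\le J_r(\psi^\circ,\overline v;h)\le\overline J\le
J_r(\overline\psi,v^\circ;h)\le J^\circ .
\]
All these are equalities, so
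$(\psi^\circ,v^\circ)=(\overline\psi,\overline v)$.
\end{proof}

We fix $\varepsilon_1\le1$ and $\varepsilon_0$ so that Lemmas~\ref{nonlin}
and~\ref{saddle} hold.

\begin{remark}\label{mu}
Only an upper bound for $\mu$ was used in this section. The same
$\varepsilon_0$, $\varepsilon_1$ and $C$ therefore work for all smaller
positive values of $\mu$, with $\gamma_1$ and $\ell_1$ unchanged.
\end{remark}

\section{\normalsize Controllability}\label{s3}

It remains to find $g$ such that the small solution of \eqref{opt} satisfies
$w(T)=0$. This section provides the corrections that will be made on one short
time interval. Since $\yb$ is strong and is unforced near $T$, there is
$T_0\in(0,T)$ such that $\yb$ is $C^\infty$ on $\overline\Omega\times[T_0,T]$;
see \cite{Galdi}. Throughout, $I$ is an open subinterval of $(T_0,T)$ and $I'$
is its middle third. We denote by $X_I$ the space of pairs in $X\times X$ that
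vanish for $t\notin I$.

\subsection{\normalsize Carleman inequalities}

Fix a ball $B_0\Subset\Omega$ and a number $\vartheta\in(0,1)$. The formal
adjoint of $\cL$ acts on $\Phi=(\varphi,\theta)$ by
\[
\cL^*\Phi=-\sJ\Phi_t+A\Phi+P\big(-D\varphi\,\yb-\mu1_{\Od}\theta,\
(\yb\cdot\nabla)\theta+(\theta\cdot\nabla)\yb-K\varphi\big).
\]
In the next inequality both entries of $\Phi$ are observed, and nothing is
imposed at the endpoints of~$I$.

\begin{proposition}\label{obs}
There are $C_0,s_0>0$ such that, if $s\ge s_0$ and $|I|\ge s^{-\vartheta}$,
every $\Phi\in X\times X$ satisfies
\[
\|\Phi\|_{I'}\le e^{C_0s}\big(\|\cL^*\Phi\|_I+\|1_{B_0}\Phi\|_I\big)
+e^{-s}\|\Phi\|_I .
\]
\end{proposition}

We first define the weights. Take a ball $B_*\Subset B_0$. By the lemma of
Fursikov and Imanuvilov \cite{FI} (see also \cite{Coron}) there are
$\eta\in C_c^\infty(\R^N)$ and a bounded open set
$\Omega'\supset\overline\Omega$ with $\eta>0$ in $\Omega$, $\eta=0$ on
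$\partial\Omega$ and $\nabla\eta\ne0$ on $\overline{\Omega'}\setminus B_*$.
Fix $\lambda$ such that $\lambda|\nabla\eta|^2\ge2+2\|\nabla^2\eta\|_\infty$
on the last set, and put
\[
\alpha=e^{\lambda\eta}-1,\qquad\alpha^*=\max_{\overline\Omega}\alpha .
\]
In $\Omega$ the function $\alpha$ is comparable to the distance to
$\partial\Omega$. Fix a smooth $\Theta_0\ge0$ that equals $0$ on $[-1,1]$ and
$\alpha^*+2$ outside $(-2,2)$. For $I=(t_*-3\tau,t_*+3\tau)$ put
\[
\Theta(t)=s\,\Theta_0\Big(\frac{t-t_*}\tau\Big),\qquad
|f|_s=\|e^{s\alpha-\Theta}f\|_I,\qquad |f|_0=\|e^{-\Theta}f\|_I\le|f|_s .
\]
If $|I|\ge s^{-\vartheta}$, then
\begin{equation}\label{Theta}
|\Theta'|\le Cs^{1+\vartheta},\qquad|\Theta''|\le Cs^{1+2\vartheta}.
\end{equation}

We need only an interior scalar inequality. It is a variant of known estimates
with sources in $H^{-1}$ \cite{IY}. Since our weight is different, we prove it
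in the Appendix.

\begin{lemma}\label{carl}
Let $s$ be large, $|I|\ge s^{-\vartheta}$ and $\kappa\in\{-1,0,1\}$. Let $u$,
$f_0$ and $F$ be square integrable, with compact support in $\Omega\times I$,
and suppose that $\kappa u_t-\Delta u=f_0+\dv F$. Then
\[
s^{1/2}|u|_s\le C\big(s^{-1}|f_0|_s+|F|_s+s^{1/2}|1_{B_0}u|_s\big).
\]
\end{lemma}

\subsection{\normalsize Proof of Proposition \ref{obs}}

Take $\chi\in C_c^\infty(I;[0,1])$ with $\chi=1$ for $|t-t_*|\le2\tau$ and
$|\chi'|\le C/\tau\le Cs$. Put $\Psi=\chi\Phi$ and
$G=\cL^*\Psi=\chi\cL^*\Phi-\chi'\sJ\Phi$. The choice of $\Theta$ gives
\begin{equation}\label{G}
\|\Phi\|_{I'}\le|\Psi|_s,\qquad
|G|_s\le e^{s\alpha^*}\|\cL^*\Phi\|_I+Cse^{-2s}\|\Phi\|_I .
\end{equation}

\paragraph{Estimate near the boundary.}
Multiply $\cL^*\Psi=G$ by $e^{-2\Theta}\Psi$ and integrate. By \eqref{Theta},
\[
|\nabla\Psi|_0\le Cs^{(1+\vartheta)/2}|\Psi|_0+C|G|_0 .
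\]
Let $d=s^{-(3+\vartheta)/4}$, so that $s^{(1+\vartheta)/2}d\to0$ and
$sd=s^{(1-\vartheta)/4}$. Hardy's inequality, used on the set
$\{\alpha<3d\}$, gives
\[
|\Psi|_0\le Cd\,|\nabla\Psi|_0+e^{-3sd}|\Psi|_s .
\]
For large $s$ it follows that
$|\nabla\Psi|_0\le Cse^{-3sd}|\Psi|_s+C|G|_s$. With Poincar\'e's inequality we
obtain
\begin{equation}\label{layer}
E:=\big|1_{\{\alpha<2d\}}(|\Psi|+|\nabla\Psi|)\big|_s
\le Ce^{2sd}|\nabla\Psi|_0\le Cse^{-sd}|\Psi|_s+Ce^{2sd}|G|_s .
\end{equation}

\paragraph{Estimate in the interior.}
Let $u$ be one of the two entries of $\Psi$ and let
$W_u=\nabla u-(\nabla u)^t$. We write $W$ for the pair of these two matrices.
We have $\Delta u=\dv W_u$ and, modulo gradients,
\[
(\yb\cdot\nabla)u\equiv W_u\,\yb-(\nabla\yb)^tu,\qquad
Du\,\yb\equiv W_u\,\yb-2(\nabla\yb)^tu .
\]
Hence $\mp u_t-\Delta u+\nabla\pi=f$ with $|f|\le C(|\Psi|+|W|+|G|)$
pointwise. Taking the curl removes $\pi$. Therefore every scalar component $q$
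of $\Psi$ or of $W$ solves an equation
\[
\kappa q_t-\Delta q=\dv F,\qquad|F|\le C(|\Psi|+|W|+|G|),
\]
with $\kappa=0$ for $\Psi$ and $\kappa=\mp1$ for $W$.

Let $\beta(x)\in[0,1]$ be a smooth cutoff that equals $0$ where $\alpha\le d$
and $1$ where $\alpha\ge2d$, with $|\nabla\beta|\le Cs$ and
$|\Delta\beta|\le Cs^2$. Then
\[
(\kappa\partial_t-\Delta)(\beta q)
=q\Delta\beta-F\cdot\nabla\beta+\dv(\beta F-2q\nabla\beta).
\]
We apply Lemma~\ref{carl}, note that $|(1-\beta)q|_s\le CE$, and sum over $q$:
\[
s^{1/2}(|\Psi|_s+|W|_s)\le C\big(|\Psi|_s+|W|_s+|G|_s+sE\big)
+Cs^{1/2}\big|1_{B_0}(|\Psi|+|W|)\big|_s .
\]
By \eqref{layer}, for large $s$ this gives
\begin{equation}\label{almost}
|\Psi|_s\le e^{s/2}|G|_s+Ce^{s\alpha^*}\|\Psi\|_{L^2(I;H^1(B_0))}.
\end{equation}

\paragraph{The local term.}
Each entry of $\Psi$ has compact support in time. The bounds for $\cS$ and
$\cS^*$ therefore give
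\[
\|\Psi\|_X\le C(\|G\|_I+\|\Psi\|_I)\le C(\|\cL^*\Phi\|_I+s\|\Phi\|_I).
\]
By interpolation in $B_0$, for $0<\epsilon<1$,
\[
\|\Psi\|_{L^2(I;H^1(B_0))}\le\epsilon\|\Psi\|_X
+C\epsilon^{-1}\|1_{B_0}\Phi\|_I .
\]
Take $\epsilon=e^{-(\alpha^*+2)s}$, and insert these bounds and \eqref{G} in
\eqref{almost}. The coefficient of $\|\Phi\|_I$ is at most
$Cse^{-3s/2}\le e^{-s}$, and the other coefficients are at most $e^{C_0s}$.
\qed

\subsection{\normalsize The linear system with two controls}

\begin{proposition}\label{two}
There is $C_1>0$ with the following property. Let $s\ge s_0$,
$|I|\ge s^{-\vartheta}$ and $f\in L^2(I';H\times H)$. Then there are
$Y\in X_I$, $g,k\in L^2(B_0\times I)^N$ and $e\in L^2(I;H\times H)$ such that
\[
\cL Y=-f+P(g,k)+e,\qquad
\|Y\|_X+\|g\|+\|k\|\le e^{C_1s}\|f\|,\qquad\|e\|\le e^{-s}\|f\| .
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{obs}, $\iint f\cdot\Phi$ is a bounded linear functional of
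the triple $(\cL^*\Phi,1_{B_0}\Phi,\Phi)$ restricted to $I$. The Hahn--Banach
theorem gives $Y,e\in L^2(I;H\times H)$ and $g,k\in L^2(B_0\times I)^N$ with
$\|Y\|,\|(g,k)\|\le e^{C_0s}\|f\|$, $\|e\|\le e^{-s}\|f\|$ and
\[
\iint_{\Omega\times I}Y\cdot\cL^*\Phi=\iint_{\Omega\times I}F\cdot\Phi
\quad\text{for all }\Phi\in X\times X,\qquad F:=-f+P(g,k)+e .
\]
Extend $Y=(w,z)$ and $F$ by zero to $(0,T)$. Taking $\Phi=(\cS^*\xi,0)$ and
then $\Phi=(0,\cS\xi)$, with arbitrary $\xi\in L^2(0,T;H)$, we find
\[
w=\cS\big(F_1+P(Kz)\big),\qquad z=\cS^*\big(F_2+\mu P(1_{\Od}w)\big).
\]
Hence $Y\in X_I$, $\cL Y=F$ and $\|Y\|_X\le C(\|F\|+\|Y\|)$.
\end{proof}

\subsection{\normalsize Removal of the second control}

We now choose $B_0$. The choice is part of the next lemma, which is proved in
the Appendix. Below, the index $a$ runs from $1$ to $3N$ and the index $l$
runs from $1$ to $N(N+1)/2-1$.

\begin{lemma}\label{profiles}
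There are balls $B_0\Subset B_1\Subset B_2\Subset\omega$, divergence-free
fields $Z_a\in C_c^\infty(B_2)^N$, and linear first-order differential
operators $k\mapsto U_a$ in $x$ with polynomial coefficients, with the
following properties.
\begin{itemize}
\item[\rm(i)] For every $k\in C_c^\infty(B_1)^N$ the fields $U_a$ are
divergence free, and
\begin{equation}\label{alg}
\sum_aDZ_a\,U_a=-k,\qquad\sum_aDU_a\,Z_a=k .
\end{equation}
\item[\rm(ii)] If $\omega\cap\Od\ne\emptyset$, then $B_2\subset\Od$.
\item[\rm(iii)] If $\omega\cap\Od=\emptyset$, there are
$b_l\in C_c^\infty(\omega)^N$ and divergence-free
$W_{al}\in C_c^\infty(B_2)^N$ such that the fields $\zeta_l=P(1_{\Od}Pb_l)$
are smooth in $\omega$ and
\begin{equation}\label{alg2}
Z_a=\sum_lD\zeta_l\,W_{al}.
\end{equation}
\end{itemize}
\end{lemma}

The following proposition is the main step of the paper. It says that the
nonlinear system can imitate the fictitious control up to an error of higher
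order.

\begin{proposition}\label{real}
There are $c_1,R_0\in(0,1)$ with the following property. Let $0<R\le R_0$,
$I\subset(T_0,T)$ and $k\in L^2(B_0\times I)^N$ with $\|k\|\le1$. Then there
are $Y\in X_I$ and $g\in L^2(\omega\times I)^N$ such that
\[
\|Y\|_X+\|g\|\le R^{c_1},\qquad\|\cN(Y)-P(g,Rk)\|_*\le R^{1+c_1}.
\]
\end{proposition}

We first construct oscillating solutions of the linear system. For a Banach
space $E$ and numbers $n\ge1$, $r>0$, we write $f=O_n(r;E)$ if
$f\in C_c^\infty(I;E)$ and
\[
\sup_t\|\partial_t^jf\|_E\le C_j\,r\,n^j\qquad(j=0,1,2,\dots),
\]
with constants $C_j$ independent of $I$, $k$ and all the large parameters.
Spaces are complexified when necessary. We write $O_*(r)$ for a term whose
norm $\|\cdot\|_*$ is at most $Cr$. For a bounded field $u$ we put
\[
\cL_uY=\cL Y-\big(0,P(Dz\,u)\big).
\]

\begin{lemma}\label{wkb}
Fix an integer $q\ge1$. Let $\sigma\ge n^2$, $u=O_n(1;L^\infty)$ and
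$F=O_n(1;H\times H)$. There is $Y=(w,z)$ such that
$Y=O_n(1;D(A)\times D(A))$, $Y=O_n(\sigma^{-1};H\times H)$ and
\[
\cL_u(e^{\ii\sigma t}Y)=e^{\ii\sigma t}\big(F+O_n(\sigma^{-q};H\times H)\big).
\]
In particular $\|e^{\ii\sigma t}Y\|_X\le C$. Moreover, let $\chi=O_n(1;\R)$.
\begin{itemize}
\item[\rm(i)] If $F=(0,-\ii\chi Z_a)$, then
$\sigma z=\chi Z_a+O_n(\sigma^{-1/8};H^{-1}(\Omega)^N)$.
\item[\rm(ii)] If $F=(\mu^{-1}\chi Pb_l,0)$, then
$\sigma^2z=\chi\zeta_l+O_n(\sigma^{-1/8};H^{-1}(\Omega)^N)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cR_\pm=(\pm\ii\sigma+A)^{-1}$. By the spectral theorem, $A^p\cR_\pm$ has
norm at most $\sigma^{p-1}$ on $H$ for $0\le p\le1$. For
$Y=(\cR_+G_1,\cR_-G_2)$ we have
$\cL_u(e^{\ii\sigma t}Y)=e^{\ii\sigma t}(G+\cT G)$, where $\cT$ is the matrix
of operators
\begin{align*}
\cT_{11}f&=\cR_+f_t+P\big((\yb\cdot\nabla)\cR_+f+(\cR_+f\cdot\nabla)\yb\big),&
\cT_{12}f&=-P(K\cR_-f),\\
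\cT_{22}f&=-\cR_-f_t-P\big(D(\cR_-f)(\yb+u)\big),&
\cT_{21}f&=-\mu P(1_{\Od}\cR_+f).
\end{align*}
These operators do not enlarge supports in time. Since $n\le\sigma^{1/2}$, the
diagonal entries map $O_n(r;H)$ to $O_n(r\sigma^{-1/2};H)$. The other two map
it to $O_n(r\sigma^{-1};H)$. Take
\[
G=\sum_{j=0}^{2q-1}(-\cT)^jF .
\]
Then $G+\cT G=F-\cT^{2q}F$, and the general assertions follow.

In case (i), $G_2=-\ii\chi Z_a+O_n(\sigma^{-1/2};H)$. In case (ii), every
contribution to $G_2$ contains a factor $\cT_{21}$, so
$G_2=\chi P(1_{\Od}\cR_+Pb_l)+O_n(\sigma^{-3/2};H)$. Since
$\pm\ii\sigma\cR_\pm=1-A\cR_\pm$, we obtain, up to $O_n(\sigma^{-1/2};H)$,
\[
\sigma z=\chi(1-A\cR_-)Z_a,\qquad\text{respectively}\qquad
\sigma^2z=\chi(1-A\cR_-)P1_{\Od}(1-A\cR_+)Pb_l .
\]
The projection $P$ is bounded on $H^1(\Omega)^N$ \cite{Temam}, and
$D(A^{1/8})=H\cap H^{1/4}(\Omega)^N$ \cite{FM}. Therefore
\[
\|A\cR_\pm Pf\|_H\le C\sigma^{-1/8}\|f\|_{H^1}\quad(f\in H^1(\Omega)^N),
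\qquad
\|A\cR_\pm f\|_{H^{-1}}\le C\sigma^{-1/8}\|f\|_H\quad(f\in H).
\]
The second bound follows from the first by duality. These two bounds give (i)
and (ii).
\end{proof}

We shall use two averaging estimates. If $u$ is divergence free and compactly
supported in $B_2$, then the integration by parts in \eqref{ibp} gives
\begin{equation}\label{av1}
\|Dz\,u\|_*\le C\|z\|_{L^2(H^{-1})}\|u\|_{L^\infty(C^2)} .
\end{equation}
If $f=O_n(r;L^2)$ and $\sigma\ne0$ is real, an integration by parts in time
gives
\begin{equation}\label{av2}
\|e^{\ii\sigma t}f\|_*\le C\,r\,n/|\sigma| .
\end{equation}

\begin{proof}[Proof of Proposition \ref{real}]
Define three large parameters by
\[
\nu=R^{-2^{-15}},\qquad\sigma=\nu^{64},\qquad
\widetilde\sigma=\sigma^{32}=R^{-1/16}.
\]
It is enough to find $Y$ and $g$ with $\|Y\|_X+\|g\|\le C\nu^{-1}$ and
$\cN(Y)=P(g,Rk)+O_*(R\nu^{-1/2})$. We can then take $c_1=2^{-17}$ and $R_0$
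small.

\medskip\noindent\textbf{Regularization of $k$.}
Replace $k$ by zero at the times within $4/\nu$ of the endpoints of $I$. Since
$X\subset L^\infty(0,T;H)$, this changes $k$ by $O_*(\nu^{-1/2})$. If
$|I|\le8/\nu$, nothing is left of $k$ and we take $Y=0$, $g=0$. Otherwise we
mollify in $(x,t)$ at scale $1/\nu$. Since $X\subset H^1(Q)^N$, this changes
$k$ by $O_*(\nu^{-1})$. As $N+1\le4$, we may thus assume that
$k=O_\nu(\nu^7;C^5)$, that $k$ is compactly supported in $B_1$, and that it
vanishes within $3/\nu$ of the endpoints of $I$. The fields of
Lemma~\ref{profiles} then satisfy
\[
U_a=O_\nu(\nu^7;C^4).
\]
Choose real cutoffs $\chi,\widetilde\chi=O_\nu(1;\R)$ with $\chi=1$ on the
time support of $k$ and $\widetilde\chi=1$ on the support of~$\chi$.

\medskip\noindent\textbf{The case $\omega\cap\Od=\emptyset$.}

\emph{Step 1: the vortices $Z_a$ produce $k$.} Let $Y_a$ be given by
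Lemma~\ref{wkb}(i) with frequency $a\sigma$, $n=\nu$, $u=0$ and $q=4$. Put
\[
Y^1=(w^1,z^1)=\sigma^3\re\sum_aa\,e^{\ii a\sigma t}Y_a,\qquad
u^1=2\sigma^{-2}\sum_a\cos(a\sigma t)\,U_a .
\]
Then $\|Y^1\|_X\le C\sigma^3$, $\|u^1\|_X\le C\nu^7/\sigma$, and
\[
\cL Y^1=(0,k^1)+O_*(\sigma^{-1}),\qquad
k^1:=\sigma^3\chi\sum_aa\sin(a\sigma t)\,Z_a .
\]
Also, $\sigma^{-2}z^1-\chi\sum_a\cos(a\sigma t)Z_a$ has norm at most
$C\sigma^{-1/8}=C\nu^{-8}$ in $L^\infty(H^{-1})$. By \eqref{av1},
\[
Dz^1\,u^1=2\sum_{a,a'}\cos(a\sigma t)\cos(a'\sigma t)\,DZ_a\,U_{a'}
+O_*(\nu^{-1}).
\]
The nonoscillating part of the sum is $\sum_aDZ_aU_a=-k$. The rest is
$O_*(\nu^8/\sigma)$ by \eqref{av2}. Thus
\begin{equation}\label{step1}
\cL_{u^1}Y^1=P(0,k+k^1)+O_*(\nu^{-1}).
\end{equation}

\emph{Step 2: the fields $\zeta_l$ cancel $k^1$.} By \eqref{alg2},
\[
k^1=\sum_lD\zeta_l\,W_l,\qquad
W_l:=\sigma^3\chi\sum_aa\sin(a\sigma t)\,W_{al}=O_\sigma(\sigma^3;C^2).
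\]
Since $u^1=O_\sigma(1;L^\infty)$, we can apply Lemma~\ref{wkb}(ii) with
frequency $l\widetilde\sigma$, $n=\sigma$, $u=u^1$, $q=5$ and the cutoff
$\widetilde\chi$. Call the result $Y'_l$, and put
\[
Y^2=(w^2,z^2)=\widetilde\sigma^4\re\sum_ll^2e^{\ii l\widetilde\sigma t}Y'_l,
\qquad u^2=2\widetilde\sigma^{-2}\sum_l\cos(l\widetilde\sigma t)\,W_l .
\]
Then
\begin{equation}\label{step2}
\cL_{u^1}Y^2=P(g^2,0)+O_*(\widetilde\sigma^{-1}),\qquad
g^2:=\mu^{-1}\widetilde\sigma^4\widetilde\chi
\sum_ll^2\cos(l\widetilde\sigma t)\,b_l .
\end{equation}
We have $\|Y^2\|_X+\|g^2\|\le C\widetilde\sigma^4$ and
$\|u^2\|_X\le C\sigma^3/\widetilde\sigma$. As in Step~1, \eqref{av1} and
\eqref{av2} give
\begin{equation}\label{step2b}
Dz^2\,u^2=\sum_lD\zeta_l\,W_l
+O_*\big(\sigma^3\widetilde\sigma^{-1/8}+\sigma^4\widetilde\sigma^{-1}\big)
=k^1+O_*(\sigma^{-1}).
\end{equation}
Finally, $\|Dz^1\,u^2\|\le C\sigma^6\widetilde\sigma^{-2}$. Put $u=u^1+u^2$
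and $\widetilde Y=(\widetilde w,\widetilde z)=Y^1+Y^2$. From
\eqref{step1}--\eqref{step2b},
\begin{equation}\label{step2c}
\cL_u\widetilde Y=\cL_{u^1}Y^1+\cL_{u^1}Y^2-P\big(0,Dz^1u^2+Dz^2u^2\big)
=P(g^2,k)+O_*(\nu^{-1}).
\end{equation}

\emph{Step 3: the nonlinear system.} Let $Y=(u,0)+R\widetilde Y\in X_I$. The
field $u$ is supported in $B_2\subset\omega$, so $1_{\Od}u=0$. Expanding
$\cN$, we find
\[
\cN(Y)=P(g^0,0)+R\,\cL_u\widetilde Y+R^2\cB(\widetilde Y,\widetilde Y),
\]
where
\[
g^0=u_t-\Delta u+\big((\yb+u+R\widetilde w)\cdot\nabla\big)u
+(u\cdot\nabla)(\yb+R\widetilde w).
\]
The field $g^0$ is supported in $B_2\times I$. Since
$R\widetilde\sigma^4=R^{3/4}$, we have $\|g^0\|\le C\|u\|_X\le C\nu^{-1}$ and
$R^2\|\cB(\widetilde Y,\widetilde Y)\|\le CR^{3/2}$. By \eqref{step2c}, $Y$
and $g=g^0+Rg^2$ have the required properties.

\medskip\noindent\textbf{The case $\omega\cap\Od\ne\emptyset$.}
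Now $B_2\subset\omega\cap\Od$, and one resonance is enough. Let
$\beta=(R/\sigma)^{1/2}$ and
\[
z^0=\beta\sum_a\sqrt{\mu/a}\,
\big(\cos(a\sigma t)\chi Z_a-\sin(a\sigma t)U_a\big),\qquad
w^0=-\mu^{-1}(z^0_t+\Delta z^0).
\]
The pair $Y^0=(w^0,z^0)\in X_I$ is supported in $B_2$. It satisfies
$\|Y^0\|_{L^\infty(C^2)}\le C\beta\sigma\nu^7$ and
$\|Y^0\|_X\le C\beta\sigma^2\nu^7\le C\nu^{-1}$. By the choice of $w^0$,
\[
\cN(Y^0)=P\big(g,\,-Dz^0\,w^0-Dz^0\,\yb\big),
\]
where $g$ is supported in $B_2\times I$ and $\|g\|\le C\|Y^0\|_X$. Up to an
error bounded pointwise by $C\beta\nu^8$,
\[
w^0=\beta\sigma\sum_a\sqrt{a/\mu}\,
\big(\sin(a\sigma t)\chi Z_a+\cos(a\sigma t)U_a\big).
\]
Hence \eqref{av2} and \eqref{alg} give
\[
Dz^0\,w^0=\frac R2\sum_a\big(DZ_a\,U_a-DU_a\,Z_a\big)+O_*(R\nu^{15}/\sigma)
=-Rk+O_*(R\nu^{15}/\sigma).
\]
It remains to cancel $P(Dz^0\,\yb)$. This term has the form
$\re\sum_ae^{\ii a\sigma t}f_a$ with $f_a=O_\nu(\beta\nu^7;H)$. We apply
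Lemma~\ref{wkb} with $u=0$ and $q=512$, so that $\sigma^{-q}=R$. It gives
$Y^1\in X_I$ with
\[
\cL Y^1=P(0,Dz^0\,\yb)+O_*(R\beta\nu^7),\qquad
\|Y^1\|_X\le C\beta\nu^7,\qquad\|Y^1\|\le C\beta\nu^7/\sigma .
\]
By \eqref{bil} and the comment after it,
\[
\|\cB(Y^0,Y^1)+\cB(Y^1,Y^0)+\cB(Y^1,Y^1)\|_*\le C\beta^2\nu^{14}
=CR\nu^{14}/\sigma .
\]
Therefore $Y=Y^0+Y^1$ satisfies $\cN(Y)=P(g,Rk)+O_*(R\nu^{-1})$.
\end{proof}

\section{\normalsize Proof of the main result}\label{s4}

Fix $1/m<\vartheta'<\vartheta<1$. We use Proposition~\ref{two} with this
$\vartheta$ and with the ball $B_0$ of Lemma~\ref{profiles}. Choose
$\varepsilon\in(0,1/2)$ so small that
\begin{equation}\label{eps}
\big(1-(C_1+1)\varepsilon\big)(1+c_1)\ge1+\varepsilon/2 .
\end{equation}
Both parts of the theorem will follow from the next statement.

\begin{proposition}\label{iter}
For every $M>0$ there is $r_0\in(0,1)$, with
$t_0:=T-|\log r_0|^{-\vartheta'}>T_0$, such that the following holds. Assume
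that $\|\rho w_d\|\le M$ and $\|w_0\|_V+\mu\|w_d\|\le\varepsilon_0/2$. Let
$Y_0$ be the small solution of \eqref{opt} with $g=0$ and with $w_d$ replaced
by $w_d1_{\{t<t_0\}}$. If
\begin{equation}\label{start}
\|Y_0\|_{(t_0,T)}\le r_0,
\end{equation}
then there is $g\in L^2(\omega\times(0,T))^N$ with $\|g\|\le\varepsilon_0/2$
for which the small solution of \eqref{opt} satisfies $w(T)=0$.
\end{proposition}

\begin{proof}
Put
\[
r_{n+1}=r_n^{1+\varepsilon/4},\qquad t_n=T-|\log r_n|^{-\vartheta'},\qquad
I_n=(t_n,t_{n+1}).
\]
Then $|I_n|=c|\log r_n|^{-\vartheta'}$ for a fixed $c>0$. Each smallness
condition on $r_0$ below is independent of $n$. Since $m\vartheta'>1$, we may
assume that
\begin{equation}\label{tail}
\mu\|w_d\|_{I_n}\le\mu M\exp\big(-|\log r_n|^{m\vartheta'}\big)\le r_n^2,
\qquad\sum_{n\ge0}2r_n^{c_1/2}\le\varepsilon_0/2 .
\end{equation}
We construct controls $g_n$ supported in $\omega\times(0,t_n)$, with $g_0=0$
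and $\|g_{n+1}-g_n\|\le2r_n^{c_1/2}$. Let $Y_n$ be the small solution with
initial value $w_0$ and right-hand side
\[
F_n=P\big(g_n,-\mu w_d1_{\{t<t_n\}}\big).
\]
It exists by \eqref{tail} and Lemma~\ref{nonlin}. We shall arrange that
\begin{equation}\label{ind}
\|Y_n\|_{(t_n,T)}\le r_n .
\end{equation}
For $n=0$ this is \eqref{start}. Assume it for some $n$, and write $r=r_n$ and
$I=I_n$.

\emph{Cutoff.} Let $\chi(t)\in[0,1]$ be smooth, equal to $1$ before $I'$ and
to $0$ after $I'$, with $|\chi'|\le C/|I|$. Since $\chi F_n=F_n$,
\[
\cN(\chi Y_n)=F_n+f+(\chi^2-\chi)\cB(Y_n,Y_n),\qquad f:=\chi'\sJ Y_n .
\]
The last term is $O_*(r^{5/4})$ by \eqref{bil2}, and
$\|f\|\le Cr/|I|\le r^{1-\varepsilon/2}$.

\emph{Linear correction.} Let $s=\varepsilon|\log r|$ and
$R=r^{1-(C_1+1)\varepsilon}$. By \eqref{eps}, $r\le R\le r^{1/2}$ and
$R^{1+c_1}\le r^{1+\varepsilon/2}$. For small $r_0$ we have $s\ge s_0$,
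$R\le R_0$ and, because $\vartheta'<\vartheta$, $|I|\ge s^{-\vartheta}$.
Proposition~\ref{two} gives $Y'\in X_I$ and $g',k\in L^2(B_0\times I)^N$ with
\[
\cL Y'=-f+P(g',k)+O_*(r^{1+\varepsilon/2}),\qquad
\|Y'\|_X+\|g'\|+\|k\|\le R .
\]

\emph{Nonlinear correction.} Proposition~\ref{real}, applied to $-k/R$, gives
$Y''\in X_I$ and $g''\in L^2(\omega\times I)^N$ with
\[
\cN(Y'')=P(g'',-k)+O_*(R^{1+c_1}),\qquad\|Y''\|_X+\|g''\|\le R^{c_1}.
\]
Define $g_{n+1}=g_n+g'+g''$. Then
$\|g_{n+1}-g_n\|\le2R^{c_1}\le2r^{c_1/2}$.

\emph{Comparison.} Put $\widehat Y=\chi Y_n+Y'+Y''$. This pair vanishes for
$t\ge t_{n+1}$, its first entry starts at $w_0$, and
\[
\|\widehat Y\|_X\le\varepsilon_1/2+\|f\|+R+R^{c_1}\le\varepsilon_1 .
\]
The terms of $\cN(\widehat Y)$ that we have not yet counted are $\cB(Y',Y')$
and the mixed products of the three summands. They vanish outside $I$, and
$\|\chi Y_n\|_I+\|Y'\|\le CR$. By \eqref{bil} they are $O_*(R^{1+c_1})$. The
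terms $f$ and $k$ cancel. Using also \eqref{tail}, we get
\[
\|\cN(\widehat Y)-F_{n+1}\|_*\le
C\big(r^{5/4}+r^{1+\varepsilon/2}+R^{1+c_1}+r^2\big)\le Cr^{1+\varepsilon/2}.
\]
Now \eqref{stab} gives
\[
\|Y_{n+1}\|_{(t_{n+1},T)}\le\|Y_{n+1}-\widehat Y\|\le Cr^{1+\varepsilon/2}
\le r_{n+1},
\]
which is \eqref{ind} for $n+1$.

\emph{Passage to the limit.} The controls $g_n$ converge in $L^2$ to some $g$
with $\|g\|\le\varepsilon_0/2$, and $F_n\to P(g,-\mu w_d)$ in $L^2$. By
\eqref{lip}, $Y_n$ converges in $X\times X$ to the small solution $Y$ of
\eqref{opt}. Finally,
\[
\|Y_n(T)\|_{H\times H}^2\le\frac{\|Y_n\|_{(t_n,T)}^2}{T-t_n}
+2\|Y_n\|_{(t_n,T)}\|\partial_tY_n\|
\le r_n^2|\log r_n|^{\vartheta'}+\varepsilon_1r_n\longrightarrow0 .
\]
Hence $w(T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma~\ref{saddle} it is enough to verify the hypotheses of
Proposition~\ref{iter}. The leader is then $h=\overline h+g$. Note that
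$\|w_d\|\le\|\rho w_d\|=[y_d]$.

(a) Take $M=1$. For small $\delta$ the conditions on $w_0$ and $w_d$ hold, and
\eqref{lip} gives $\|Y_0\|\le C\delta\le r_0$.

(b) Take $\gamma_1=\gamma_0+1$ and $\ell_1=1$. Dividing $J_r$ by a constant
$L\ge1$ does not change its saddle points, and it replaces
$(\mu,\gamma^2,\ell^2)$ by $(\mu,\gamma^2,\ell^2)/L$. By Remark~\ref{mu},
$\varepsilon_0$ and $\varepsilon_1$ need not be changed. Choosing $L$ in terms
of $M$, we may therefore assume that
\[
\mu M\le\varepsilon_0/4,\qquad
\mu M\,\|\cS^*\|_{L^2\to X}\le\varepsilon_1 .
\]
Let $r_0$ and $t_0$ be given by Proposition~\ref{iter} for this new value of
$\mu$. If $\delta$ is small, the rescaled penalties satisfy
$\gamma\ge\gamma_1$, $\ell\ge\ell_1$ and $\|K\|_\infty\le CL\delta^2$, and the
conditions on $w_0$ and $w_d$ hold.

Put $z^\circ=-\mu\,\cS^*P(w_d1_{\{t<t_0\}})$. Then
$\|z^\circ\|_X\le\varepsilon_1$, $z^\circ=0$ for $t\ge t_0$, and
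\[
\cN(0,z^\circ)=\cN(Y_0)-P(Kz^\circ,0).
\]
By \eqref{lip},
\[
\|Y_0\|_{(t_0,T)}\le\|Y_0-(0,z^\circ)\|\le C\big(\|w_0\|_V+\|K\|_\infty\big)
\le C(\delta+L\delta^2).
\]
This is at most $r_0$ when $\delta$ is small.
\end{proof}

\section{\normalsize Conclusion and open problems}\label{s5}

Near a strong trajectory, and under the conditions on the target and the
penalties stated in Theorem~\ref{main}, the position of the three regions is
no obstacle to robust Stackelberg controllability. The pressure carries a
signal from $\omega$ to $\Od$ and back, and the convection term turns this
signal into a control of the adjoint state. The following questions are not
answered here.
\begin{itemize}
\item Proposition~\ref{real} has no linear counterpart. Our proof says nothing
about the Stokes system when $\omega\cap\Od=\emptyset$.
\item Our leader has $N$ components and the boundary condition is no-slip. We
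do not treat the questions of \cite{MT} on vanishing components and on Navier
conditions.
\item Can $\rho$ be replaced by $\exp(C/(T-t))$? The restriction $m>1$ comes
from the condition $\vartheta<1$ in Proposition~\ref{obs}.
\item In Theorem~\ref{main}(b) and Corollary~\ref{cor} the penalties depend on
the data. For fixed penalties and large data we do not know whether the leader
can even guarantee that a saddle point exists.
\end{itemize}

\section{\normalsize Appendix: some technical results}

\begin{proof}[Proof of Lemma \ref{carl}]
In this proof $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\R^N\times I)$.
The conjugated operator
$\cP=e^{s\alpha-\Theta}(\kappa\partial_t-\Delta)e^{-s\alpha+\Theta}$ is the
sum of
\[
\cP_1=-\Delta-s^2|\nabla\alpha|^2+\kappa\Theta',\qquad
\cP_2=\kappa\partial_t+2s\nabla\alpha\cdot\nabla+s\Delta\alpha .
\]
Let $b=(1+\|\nabla^2\eta\|_\infty)\lambda e^{\lambda\eta}$. For real
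$v\in C_c^\infty(\Omega'\times I)$, integration by parts gives
\begin{align*}
2(\cP_1v,\cP_2v)&=\iint4s\,\nabla^2\alpha(\nabla v,\nabla v)
+\big(4s^3\nabla^2\alpha(\nabla\alpha,\nabla\alpha)-s\Delta^2\alpha
-\kappa^2\Theta''\big)v^2,\\
(\cP_1v,bv)&=\iint b|\nabla v|^2
+\big(-s^2b|\nabla\alpha|^2+\kappa b\Theta'-\tfrac12\Delta b\big)v^2 .
\end{align*}
We have
$\nabla^2\alpha=\lambda e^{\lambda\eta}(\nabla^2\eta
+\lambda\nabla\eta\otimes\nabla\eta)$. So $\nabla^2\alpha+b\,\mathrm{Id}$ is
positive definite on $\overline{\Omega'}$. By the choice of $\lambda$,
$(\nabla^2\alpha-b\,\mathrm{Id})(\nabla\alpha,\nabla\alpha)>0$ on
$\overline{\Omega'}\setminus B_*$. Moreover,
\[
2(\cP_1v,\cP_2v)+4s(\cP_1v,bv)\le\|\cP v\|^2+Cs^2\|v\|^2 .
\]
By \eqref{Theta}, the terms on the left that contain $\Theta$,
$\Delta^2\alpha$ or $\Delta b$ are bounded by $Cs^{2+\vartheta}\|v\|^2$. Put
$\Lambda=(s^2-\Delta)^{1/2}$, acting in $x\in\R^N$. For large $s$ we conclude
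that
\begin{equation}\label{L2carl}
s^{1/2}\|\Lambda v\|\le C\|\cP v\|+Cs^{3/2}\|1_{B_*}v\| .
\end{equation}

We lower this estimate by one derivative with a standard commutator argument.
For $\phi\in C_c^\infty(\R^N)$, the semiclassical calculus shows that
$\Lambda^j[\phi,\Lambda^{-1}]\Lambda^{2-j}$, $j=0,1,2$, is bounded on $L^2$,
uniformly in $s\ge1$. Take $\phi\in C_c^\infty(\Omega')$ equal to $1$ on
$\overline\Omega$, and $\phi_0\in C_c^\infty(B_0)$ equal to $1$ on $B_*$. The
operators $\partial_t$ and $\Theta'$ commute with $\phi\Lambda^{-1}$, and
$\Delta$ commutes with $\Lambda^{-1}$. It follows that
$[\cP,\phi\Lambda^{-1}]=[\cP,\phi]\Lambda^{-1}+\phi[\cP,\Lambda^{-1}]$ is
uniformly bounded on $L^2$. For $v\in C_c^\infty(\Omega\times I)$ we therefore
have
\begin{gather*}
\|\Lambda\phi\Lambda^{-1}v\|\ge(1-Cs^{-1})\|v\|,\qquad
\|\cP\phi\Lambda^{-1}v\|\le C\|\Lambda^{-1}\cP v\|+C\|v\|,\\
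\|\phi_0\Lambda^{-1}v\|\le s^{-1}\|\phi_0v\|+Cs^{-2}\|v\| .
\end{gather*}
Applying \eqref{L2carl} to $\phi\Lambda^{-1}v$, we get for large $s$
\[
s^{1/2}\|v\|\le C\|\Lambda^{-1}\cP v\|+Cs^{1/2}\|1_{B_0}v\| .
\]
By mollification we may assume that $u$, $f_0$ and $F$ are smooth. Take
$v=e^{s\alpha-\Theta}u$. Then
\[
\cP v=e^{s\alpha-\Theta}(f_0-s\nabla\alpha\cdot F)+\dv(e^{s\alpha-\Theta}F),
\]
so $\|\Lambda^{-1}\cP v\|\le s^{-1}|f_0|_s+C|F|_s$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{profiles}]
\emph{Choice of the balls.} If $\omega\cap\Od\ne\emptyset$, take any ball
$B_2\Subset\omega\cap\Od$. Suppose now that $\omega\cap\Od=\emptyset$. Fix a
ball $B\Subset\omega$ with centre $x_0$, and a function
$\phi\in C_c^\infty(B)$ that is radial about $x_0$ and has integral one. Let
$\mathbb S$ be the space of symmetric trace-free $N\times N$ matrices. For
$S\in\mathbb S$ put
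\[
b_S=\dv(\phi S),\qquad\zeta_S=P(1_{\Od}Pb_S).
\]
In $\omega$ the field $\zeta_S$ is a divergence-free gradient. Thus
$\zeta_S=\nabla q_S$ there, with $q_S$ harmonic. By the mean value property,
\begin{equation}\label{pos}
\int_{\Od}|Pb_S|^2=\int_\Omega\zeta_S\cdot b_S
=-\int_B\phi\,S:\nabla^2q_S=-S:\nabla^2q_S(x_0).
\end{equation}
Suppose that this number is zero. Write $Pb_S=b_S-\nabla p$, so that
$\Delta p=\dv b_S$. The function $p$ is harmonic in the connected set
$\Omega\setminus\overline B$, and its gradient vanishes on the open subset
$\Od$. We may therefore assume that $p=0$ outside $B$. The polynomial
$x\cdot Sx$ is harmonic, and so
\[
0=\int_\Omega(x\cdot Sx)\,\Delta p
=\int_\Omega(x\cdot Sx)\,\dv\dv(\phi S)=2|S|^2 .
\]
By \eqref{pos}, the linear map $S\mapsto\nabla^2q_S(x_0)$ from $\mathbb S$ to
itself is thus injective, hence bijective. Let $(S_l)$ be a basis of
$\mathbb S$ and put $b_l=b_{S_l}$. The matrices
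$D\zeta_l(x)=2\nabla^2q_{S_l}(x)$ form a basis of $\mathbb S$ for all $x$ in a
small ball $B_2\subset B$ centred at $x_0$.

In both cases we then take any balls $B_0\Subset B_1\Subset B_2$. Property
(ii) holds by construction.

\emph{Proof of {\rm(i)}.} We define three pairs $(Z_a,U_a)$ for each
$j\in\{1,\dots,N\}$, and label them $1,2,3$ for the moment. Choose $i\ne j$
and put $\nabla^\perp f=(\partial_jf)e_i-(\partial_if)e_j$. Let
\[
p_1(x_j)=\tfrac12x_j^2,\qquad p_2(x_j)=-x_j,\qquad p_3(x_j)=\tfrac12,
\]
and let $\pi_a(x_j)$ be polynomials with $\pi_a'''=p_a$. With
$\beta\in C_c^\infty(B_2)$ equal to $1$ on $B_1$, set
\[
Z_a=\Delta\nabla^\perp(\beta\pi_a),\qquad
U_a=\nabla^\perp(x_j^{a-1}k_j)\qquad(a=1,2,3).
\]
These fields are divergence free. On $B_1$ we have $Z_a=p_ae_i$ and
$DZ_a=p_a'E$, where $E=e_i\otimes e_j+e_j\otimes e_i$. Since
$U_2=x_jU_1+k_je_i$ and $U_3=x_j^2U_1+2x_jk_je_i$,
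\[
\sum_{a=1}^3p_aU_a=0,\qquad\sum_{a=1}^3p_a'U_a=-k_je_i .
\]
The second identity gives $\sum DZ_aU_a=-k_jEe_i=-k_je_j$. Differentiating the
first and using the second, we get $\sum p_a\nabla U_a=k_j\,e_i\otimes e_j$.
Hence $\sum DU_aZ_a=k_jEe_i=k_je_j$. Summing over $j$ gives \eqref{alg}.

\emph{Proof of {\rm(iii)}.} We have $Z_a=\dv G_a$, where
$G_a=D\nabla^\perp(\beta\pi_a)\in C_c^\infty(B_2;\mathbb S)$. The space
$\mathbb S$ is spanned by the matrices that have one of the following two
blocks in a coordinate plane and zeros elsewhere:
\[
\begin{pmatrix}0&1\\1&0\end{pmatrix}
=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\qquad
\begin{pmatrix}1&0\\0&-1\end{pmatrix}
=\begin{pmatrix}0&1\\1&0\end{pmatrix}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Each of them is the product of an element of $\mathbb S$ and an antisymmetric
matrix. Expanding the first factor in the basis $(D\zeta_l(x))$, we obtain
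\[
G_a=\sum_lD\zeta_l\,\Xi_{al},
\]
with antisymmetric matrices $\Xi_{al}$ whose entries are in $C_c^\infty(B_2)$.
Since $D\zeta_l$ is a Hessian, $\partial_n(D\zeta_l)_{ij}$ is symmetric in $j$
and $n$, and its contraction with $(\Xi_{al})_{jn}$ vanishes. Therefore
$Z_a=\dv G_a=\sum_lD\zeta_l\,\dv\Xi_{al}$. The fields $W_{al}=\dv\Xi_{al}$ are
divergence free because $\Xi_{al}$ is antisymmetric. This proves \eqref{alg2}.
\end{proof}

\end{document}
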